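# Componentwise Backward Stable Solution of Linear Systems via Integer Arithmetic in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur [arXiv:2506.11277] showed that a floating-point matrix product emulated with integer products can be inaccurate, or expensive, when the factors are badly scaled. We show that the solution of a linear system need not inherit this difficulty. For any nonsingular $n\times n$ matrix $A$ and any vector $b$ with finite floating-point entries, our randomized algorithm returns $\hat x$ with $|b-A\hat x|\le 2u(|A||\hat x|+|b|)$, where $u$ is the unit roundoff. Nothing is assumed about conditioning, pivot growth, or scaling, although the exponents of $\hat x$ may leave the input range. If $A$ has no zero entries, a polylogarithmic number of integer products of order $n$ per bit of precision suffices, and the scaling affects only one assignment problem and a term quadratic in $n$. With or without zero entries, the expected bit complexity is $O(w^2n^{2.686})$ for $w$-bit input entries. The matrix multiplication bounds announced in 2026 lower this to $O(w^2n^{21/8+\delta})$ for every $\delta>0$. The results are asymptotic, and we make no claim about practical speed.

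## 1. Introduction

Current accelerators multiply matrices of small integers much faster than matrices of binary64 numbers. The Ozaki scheme [21], in the integer form due to Ootomo, Ozaki, and Yokota [19], exploits this by cutting each factor into $t$-bit slices and multiplying the slices exactly. Abdelfattah et al. [1] bound the componentwise error of the scheme in terms of

$$\kappa_A=2\max_i\frac{\max_j|a_{ij}|}{\min_j|a_{ij}|}$$

and a similar quantity for the second factor. We set $\kappa_A=\infty$ if $A$ has a zero entry. Their bound reaches the unit roundoff $u=2^{-p}$ only with about $(p+\log_2\kappa_A)/t$ slices, and their experiments confirm the loss of accuracy on badly scaled data. They conclude that emulation cannot fully replace binary64 arithmetic, and note that the High Performance LINPACK benchmark is waiting for an accuracy guarantee before adopting it.

That benchmark, like many applications, asks for the solution of $Ax=b$ rather than for a product. The natural guarantee for badly scaled data is then

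$$|b-A\hat x|\le 2u\,(|A||\hat x|+|b|),\tag{1.1}$$

where absolute values and inequalities are taken entrywise. By the theorem of Oettli and Prager [17], (1.1) says that $\hat x$ exactly solves a system in which each entry of $A$ and $b$ has changed by a relative amount of at most $2u$. Gaussian elimination with partial pivoting does not guarantee this, even in native floating-point arithmetic.

Several approaches to (1.1) are known. Skeel [27] showed that iterative refinement attains a bound of this form if $A$ is not too ill conditioned and $|A||x|$ is not too badly scaled; see [4] for the sparse case and [10] for fast matrix products. Exact methods [11], [28] need no such assumptions, but their cost is linear in the exponent range, and hence exponential in the number of exponent bits. Carson and Ma [7] choose the number of slices in block LU factorization from the data. Schwarz et al. [25] fall back to native arithmetic when too many slices would be required. Fast entrywise accurate solvers exist for symmetric diagonally dominant M-matrices [12], [15].

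Making each product componentwise accurate is costly for a well-known reason. If all entries of two matrices are powers of $\beta>3n$, then their product, computed with componentwise relative error $1/2$, reveals the $(\max,+)$ product of the exponents. The first truly subcubic algorithm for that problem appeared only in 2026, with exponent $2.9995$ [3], since improved [24].

We attain (1.1) without forming any componentwise accurate matrix product. To state the result, suppose that the data have $p$-bit significands and exponents of absolute value at most $E\ge2$, and let $w=p+\lceil\log_2E\rceil$. We measure the work of the integer unit in multiples of one $n\times n\times n$ product of slices. The notation $\widetilde O$ hides powers of $\log(np)$.

**Theorem 1.1.** *Let $n\ge2$, and let $A$ be an $n\times n$ matrix of finite floating-point numbers such that $\prod_i a_{i,\pi(i)}\ne0$ for some permutation $\pi$. (This holds whenever $A$ is nonsingular.) For any integer $1\le g\le n$, a randomized algorithm preprocesses $A$ by solving one assignment problem of order $n$ and using, in expectation, $\widetilde O(gp)$ integer products and*

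$$\widetilde O\bigl(gwn^2+n^2\min\{pn/g,\ \log\kappa_A\}\bigr)$$

*further bit operations. Afterwards, for any finite $b$ in the same format, a deterministic algorithm returns a vector $\hat x$ satisfying (1.1) in $\widetilde O(wn^2)$ bit operations. The entries of $\hat x$ have $p$-bit significands and exponents of $O(\log(npE))$ bits.*

The consequences are twofold. First, the choice $g=1$ moves the dependence on the scaling out of the cubic term.

**Corollary 1.2.** *If $A$ has no zero entries, then (1.1) can be attained with one assignment problem and, in expectation, $\widetilde O(p)$ integer products and $\widetilde O(n^2(w+\log\kappa_A))$ further bit operations.*

Second, integer products are exact, so they may be computed by fast algorithms with no effect on the error.

**Corollary 1.3.** *Under the assumptions of Theorem 1.1, the bound (1.1) can be attained in $O(w^2n^{2.686})$ expected bit operations. With the matrix multiplication bounds of the preprints [20], [29], the cost is $O(w^2n^{21/8+\delta})$ for every $\delta>0$.*

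To our knowledge, this is the first algorithm that attains (1.1) for every nonsingular system at a cost subcubic in $n$ and polynomial in the number of exponent bits.

After a tiny random perturbation, $A$ has a diagonal scaling with condition number polynomial in $n$ and $1/u$. This follows by combining ideas of Cheung and Cucker [8] and Skeel [26]. The difficulty is that the scaling is defined by the solution of a system with the matrix $A$ itself. We find it by bordering $A$ with random rows and columns and removing them again. The main estimate, Lemma 4.3, shows that a border of width $k$ reduces the precision needed to $\widetilde O(pn/k)$ bits, whatever the conditioning of $A$. Wide borders can therefore be halved in fixed-point arithmetic, and narrow ones are removed one row and column at a time.

Several other ingredients have precedents. Scaling by an optimal assignment is due to Olschowka and Neumaier [18], and random bordering appears in the work of Pan and Qian [23]. The two phases are analogous to those of scaling algorithms for matchings [13]. Our refinement procedure settles unknowns in decreasing order of magnitude, as in the threshold decay method [12], [15], and chooses its thresholds by ball growing [5].

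Section 2 describes the cost model and three fixed-point kernels. The algorithm is given in section 3 and analyzed in section 4.

## 2. Integer and floating-point arithmetic

We write $\|\cdot\|$ for the $\infty$-norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Floating-point operations follow the standard model [16, Chap. 2]. Exponents are stored as binary integers that are long enough to exclude underflow and overflow.

The integer unit multiplies matrices of $t$-bit slices exactly, where $t\ge1$ is fixed. As in [1], its accumulator is assumed wide enough for the inner dimension, which here is at most $2n$. A product of shape $m_1\times m_2\times m_3$ has *volume* $m_1m_2m_3$, and the number of products in Theorem 1.1 is the total volume divided by $n^3$. Everything else, including forming the slices and reading the results, is *scalar work*, counted in bit operations with random access to memory.

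In the next three lemmas, $\widetilde O$ hides powers of $\log(m\ell)$. We will always have $m\le2n$ and $\ell\le(np)^{O(1)}$. The first lemma is the modular method used in Ozaki scheme II [22].

**Lemma 2.1.** *Let $h\le m$ and $\ell\ge\log_2(2m)$. The product of an $m\times m$ and an $m\times h$ matrix of $\ell$-bit integers can be computed exactly with $\widetilde O(\ell)$ slice products of the same shape and $\widetilde O(\ell m^2)$ scalar work.*

*Proof.* The product is determined by its residues modulo the first $O(\ell)$ primes. Each residue matrix splits into $O(\log(2\ell))$ slices. Reduction and Chinese remaindering take $\widetilde O(\ell)$ bit operations per entry [14, Chap. 10]. ∎

The second is the recursive inversion of Demmel, Dumitriu, and Holtz [9, sect. 3].

**Lemma 2.2.** *Let $B$ be $m\times m$ with $\|B\|,\|B^{-1}\|\le2^\ell$, where $\ell\ge\log_2(2m)$. A fixed-point matrix $X$ with $O(\ell)$-bit entries and $\|X-B^{-1}\|\le2^{-\ell}$ can be computed with volume $\widetilde O(\ell m^3)$ and scalar work $\widetilde O(\ell m^2)$.*

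*Proof.* Truncate $B$ to $O(\ell)$ bits and form $G=B^TB$, whose eigenvalues lie in $[\Gamma^{-1},\Gamma]$ with $\Gamma=2^{O(\ell)}$. Invert $G$ through its leading half and the corresponding Schur complement $S$. This takes two recursive calls and $O(1)$ products. Both blocks have eigenvalues in the same interval as $G$, so every intermediate matrix has norm $\Gamma^{O(1)}$.

Round all intermediate results to multiples of $\varepsilon$, preserving symmetry. Suppose that each recursive call inverts its actual input with error at most $\varepsilon'\ge\varepsilon$. Then the computed $S$, its computed inverse, and the assembled $G^{-1}$ all have error $\Gamma^{O(1)}\varepsilon'$. Letting $\Gamma$ double at each level of the recursion allows for the perturbation of $S$. The final error is thus $2^{O(\ell\log(2m))}\varepsilon$, and $O(\ell\log(2m))$ bits suffice. Multiply by $B^T$ and round. At depth $j$ there are $O(2^j)$ products of order about $m/2^j$, so Lemma 2.1 gives the cost. ∎

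The third is a divide-and-conquer form of lifting [11]. It shows that high precision is cheap when there are few right-hand sides.

**Lemma 2.3.** *Let $\ell\ge\lambda\ge\log_2(2m)$, and let $B$ be $m\times m$ with $\|B\|\le1$ and $\|B^{-1}\|\le2^{O(\lambda)}$. Let $F$ have $h\le m$ columns and $\|F\|_{\max}\le1$. A matrix $Z$ with $\|F-BZ\|_{\max}\le2^{-\ell}$ can be computed by one inversion with $O(\lambda)$ bits, $\widetilde O(\ell)$ slice products of shape $m\times m\times h$, and $\widetilde O(\ell m^2)$ scalar work.*

*Proof.* Use Lemma 2.2 to find $X$ with $\|I-BX\|\le2^{-\lambda-3}$. For $q=\lambda,2\lambda,4\lambda,\dots$ we define a procedure $\mathcal S_q$ that leaves a residual of at most $2^{-q-2}$. The procedure $\mathcal S_\lambda$ truncates $F$ to $\lambda+3$ fractional bits and multiplies by $X$.

The procedure $\mathcal S_{2q}$ first computes $Z_1=\mathcal S_q(F)$. It then computes $G$ within $2^{-q-2}$ of $2^{q+1}(F-BZ_1)$, so that $\|G\|_{\max}\le1$. Finally it computes $Z_2=\mathcal S_q(G)$ and returns $Z_1+2^{-q-1}Z_2$. The residual is at most $2^{-q-1}\cdot2\cdot2^{-q-2}=2^{-2q-2}$.

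By induction, the output of $\mathcal S_q$ has $O(q)$-bit entries. Forming $G$ therefore needs only the leading $O(q)$ bits of $B$ and $F$. By Lemma 2.1, each of the $O(\log(2\ell))$ levels of the recursion costs $\widetilde O(\ell)$ slice products and $\widetilde O(\ell m^2)$ scalar work. ∎

Converting a floating-point input of these kernels to fixed point adds $\widetilde O(w)$ scalar work per entry.

## 3. The bordering scheme

**Initial scaling.** For each $a_{ij}\neq0$, let $e_{ij}$ be the integer with $2^{e_{ij}-2}\le|a_{ij}|<2^{e_{ij}-1}$. Solving the assignment problem with these weights gives a permutation $\pi$ and integers $\alpha_i,\beta_j$ of size $O(nE)$ such that $\alpha_i+\beta_j\ge e_{ij}$, with equality when $j=\pi(i)$. This takes $O(n^{5/2}\log(nE))$ operations on $O(\log(nE))$-bit integers [13]; see [6] for a faster randomized method. The matrix $H$ with entries $h_{ij}=2^{-\alpha_i-\beta_j}a_{ij}$ satisfies

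$$|h_{ij}|<\tfrac12,\qquad |h_{i,\pi(i)}|\ge\tfrac14.\tag{3.1}$$

This scaling alone is not enough. For example, the unit upper triangular matrix with $-1$ everywhere above the diagonal has all its nonzero entries of the same size, yet its inverse has an entry $2^{n-2}$.

**Perturbation and border.** Let $N$ be the least power of two with $N\ge80n^4$, and put $\tau=32N/u$. Let $K$ be the least power of two with $K\ge16n^2\tau$, and put

$$\lambda=\log_2K=O(p+\log n).$$

Extend $H$ to a $2n\times(2n+1)$ matrix whose new entries all equal $1/2$. Multiply each entry by its own factor $1+u\xi/8$, where the $\xi$ are independent and uniform on $\{0,1/N,\dots,1-1/N\}$. Call the result $M$. Its entries have $O(\lambda)$-bit significands and modulus at most $1$. Those outside the leading $n\times n$ block, the *border entries*, are at least $1/2$.

For $0\le k\le n$, let $[M_k,\ v_k]$ be the leading $(n+k)\times(n+k+1)$ submatrix of $M$, with $M_k$ square, and set

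$$x^{(k)}=M_k^{-1}v_k.$$

The matrix $M_0$ is a diagonal scaling of a matrix $\widetilde A$ with $|\widetilde A-A|\le(u/8)|A|$.

**Scaling by a solution.** We call $y$ an *estimate* of $x^{(k)}$ if $|y-x^{(k)}|\le|x^{(k)}|/2$. Given an estimate, round each $|y_j|$ down to a power of two $c_j$ and let $C=\operatorname{diag}(c)$. Choose a diagonal matrix $R$ of powers of two such that every row sum of $|RM_kC|$ lies in $[1/4,1]$, and set

$$B_k=RM_kC.\tag{3.2}$$

We will see that $B_k$ is well conditioned, so its inverse can be approximated in fixed point. That inverse is used to estimate $x^{(j)}$ for a smaller $j$.

**Algorithm 3.1** (preprocessing, with parameter $g$).

1. Compute $H$.
2. Draw $M$, set $k=n-1$, estimate $x^{(k)}$ by inverting $M_k$ directly, and form $B_k$.
3. While $k\ge g$: use $B_k$ to estimate $x^{(\lfloor k/2\rfloor)}$ as in section 4.3, replace $k$ by $\lfloor k/2\rfloor$, and form $B_k$.
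4. While $k\ge1$: use $B_k$ to estimate $x^{(k-1)}$ as in section 4.5, replace $k$ by $k-1$, and form $B_k$.
5. Compute $X\approx B_0^{-1}$ and check that $B_0$ and $X$ satisfy (3.3) below with $\Lambda=64K$.

If the check fails, a division by zero occurs, or the run exceeds the cost bound proved below, the algorithm returns to step 2.

**Refinement.** Even for a well-conditioned matrix, the entries of a solution can differ enormously in size, and fixed-point arithmetic resolves only the largest. Step 4 and the final solve therefore use a special form of iterative refinement. It stops correcting equations that are already satisfied and discards entries that may be noise.

Let $m\ge2$, let $\Lambda\ge\max\{m,64\}$ be a power of two, and put $Q=\lceil\log_2m\rceil+2$ and $\eta=\Lambda^{-2Q-4}$. The input consists of a vector $f$ and $m\times m$ matrices $B$ and $X$ with

$$\|B\|\le1,\qquad\|X\|\le\Lambda,\qquad\|I-BX\|\le\eta.\tag{3.3}$$

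For the current iterate $x$, write $r=f-Bx$ and $s=|B||x|+|f|$, so that $|r|\le s$. Row $i$ and column $j$ are *adjacent* if $|b_{ij}|\ge\eta/\Lambda^3$.

**Algorithm 3.2** (refinement). Start with $x=0$ and $\rho=\|f\|$. All rows are open, all columns are free, and nothing is marked. Repeat the following round.

1. For each open row, compute $\hat s_i$ with $s_i\le\hat s_i\le2s_i$, and *close* the row if $\hat s_i\ge\Lambda^3\rho$. If no open row has $\hat s_i>0$, return $x$. Otherwise replace $\rho$ by $\min\{\rho,\max_{i\text{ open}}\hat s_i\}$.
2. *Freeze* each free column with $|x_j|\ge\Lambda^4\rho/\eta$.
3. Call an open row *busy* if $\hat s_i\ge\eta\rho$. For busy rows, compute $\hat r_i$ within $\eta\rho$ of $r_i$. For all other rows, set $\hat r_i=0$.
4. For free columns, compute $z_j$ within $\eta\rho$ of $x_j+(X\hat r)_j$. For frozen columns, set $z_j=x_j$.
5. Let $\theta_q=\Lambda^{-2q}\rho$ and $S_q=\{j:|z_j|>\theta_q\}$. Let $V_q$ consist of the columns in $S_q$ and the rows adjacent to them, and let $n_q$ count its unmarked members. Take the least $q\ge1$ with $n_{q+1}\le2n_q$, and *mark* all members of $V_q$.
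6. Set $x_j=z_j$ for $j\in S_{q+1}$ and $x_j=0$ otherwise. Set $\rho=2\theta_{q+1}$.

The marks serve only to choose a threshold near which there are few entries.

## 4. Error analysis

All the randomness is confined to one event, studied in section 4.1. Section 4.2 bounds the precision needed at each width of the border. Sections 4.3–4.5 analyze the steps of the algorithm, and section 4.6 combines the results.

### 4.1. General results on the bordered matrices

The next two lemmas adapt the argument of Cheung and Cucker [8] to discrete relative perturbations.

**Lemma 4.1.** *With probability at least $1/2$, the following holds for all $0\le k\le n$. The matrix $M_k$ is nonsingular, and every maximal minor $P$ and every entry $e$ of $[M_k,\ v_k]$ satisfy*

$$\Bigl|e\,\frac{\partial P}{\partial e}\Bigr|\le\tau|P|.\tag{4.1}$$

*Proof.* Zero entries satisfy (4.1) trivially. Let $e=\mu(1+u\xi/8)$ with $\mu\ne0$, and fix all the other entries, so that $P=\alpha e+\beta$. If (4.1) fails, then $\alpha\neq0$ and

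$$|e+\beta/\alpha|<|e|/\tau<2|\mu|/\tau.$$

The possible values of $e$ are spaced $4|\mu|/\tau$ apart, so this has probability at most $1/N$. There are at most $(n+1)\cdot(2n+1)\cdot2n(2n+1)\le36n^4$ choices of $k$, $P$, and $e$.

Each $\det M_k$ is a polynomial of degree at most $2n$ in the variables $\xi$. It is not the zero polynomial, because the entries selected by $\pi$ and the diagonal border entries are all nonzero. By the Schwartz–Zippel lemma, it vanishes with probability at most $2n/N$. The total failure probability is at most $(36n^4+4n^2)/N\le1/2$. ∎

We assume that this event holds in Lemmas 4.2 and 4.3 and in sections 4.3 and 4.5.

**Lemma 4.2.** *For $0\le k\le n$ and all $i,j$,*

$$|m_{ij}(M_k^{-1})_{ji}|\le\tau,\tag{4.2}$$

$$|M_k^{-1}|\bigl(|M_k||x^{(k)}|+|v_k|\bigr)\le K|x^{(k)}|,\tag{4.3}$$

$$|x_j^{(k)}|\ge\frac1{2K},\qquad\|M_k^{-1}\|\le2K\|x^{(k)}\|.\tag{4.4}$$

*Moreover, any matrix $B_k$ formed as in (3.2) from an estimate of $x^{(k)}$ satisfies*

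$$\|B_k\|\le1,\qquad\|B_k^{-1}\|\le32K.\tag{4.5}$$

*Proof.* Write $x=x^{(k)}$ and $P_0=\det M_k$. Inequality (4.2) is (4.1) for $P=P_0$.

By Cramer's rule, $x_j=\pm P_j/P_0$ for a maximal minor $P_j$. The quotient rule and (4.1) give $|e\,\partial x_j/\partial e|\le2\tau|x_j|$ for each of the at most $6n^2$ entries $e$ of $[M_k,\ v_k]$. On the other hand,

$$\frac{\partial x_j}{\partial m_{il}}=-(M_k^{-1})_{ji}\,x_l,\qquad\frac{\partial x_j}{\partial(v_k)_i}=(M_k^{-1})_{ji}.$$

Summing over all entries proves (4.3).

The entries of $v_k$ are at least $1/2$, so (4.3) gives $\sum_i|(M_k^{-1})_{ji}|\le2K|x_j|$. This sum is at least $1$, because $\sum_i(M_k^{-1})_{ji}m_{ij}=1$ and $|m_{ij}|\le1$. This proves (4.4).

Finally, let $\mathbf 1$ be the vector of ones. By construction, $|x|/4\le c\le2|x|$ and $R^{-1}\mathbf 1\le4|M_k|c$. Hence

$$|B_k^{-1}|\mathbf 1=C^{-1}|M_k^{-1}|R^{-1}\mathbf 1\le8C^{-1}|M_k^{-1}||M_k||x|\le8KC^{-1}|x|\le32K\mathbf 1.\qquad∎$$

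### 4.2. Precision required for a given border

The norm of $M_0^{-1}$ can be exponentially large in $n$. The next lemma shows that the logarithms of the norms of all the $M_k^{-1}$ share a single budget of $O(\lambda n)$ bits.

**Lemma 4.3.** *For $0\le k\le n-1$, we have $\|M_k^{-1}\|\le2^{\ell_k}$, where*

$$\ell_k=\min\Bigl\{\Bigl\lceil\frac{6\lambda n}{k+1}\Bigr\rceil,\ \lambda+2\lceil\log_2\kappa_A\rceil\Bigr\}.$$

*Proof.* Let $d_k=|\det M_k|$. We prove three inequalities.

First, take any matrix $B_0$ as in (3.2). By (4.5), its entries are at most $1$ in modulus and $|\det B_0|\ge(32K)^{-n}$. The ratio of the determinant to the product of the entries selected by $\pi$ is invariant under diagonal scaling. Hence (3.1) gives

$$d_0\ge(32K)^{-n}\prod_i|m_{i,\pi(i)}|\ge(128K)^{-n}\ge K^{-2n}.$$

Since $d_{k+1}\le(2n)^{2n}\le K^n$, we obtain

$$d_{k+1}/d_0\le K^{3n}.\tag{4.6}$$

Second, let $j\le n-1$. Up to sign, every maximal minor of $[M_j,\ v_j]$ is the cofactor of an entry in the last row of $M_{j+1}$. That entry is at least $1/2$, so by (4.1) the minor is at most $2\tau d_{j+1}$ in modulus. Cramer's rule and (4.4) now give

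$$\|M_j^{-1}\|\le2K\cdot2\tau\,d_{j+1}/d_j\le K^2d_{j+1}/d_j.\tag{4.7}$$

Third, let $j<k$. Write $W_1$ for the first $n+j$ rows of $M_k^{-1}$ and $W_2$ for the remaining rows. The rows of $W_2$ correspond to border columns of $M_k$, so (4.2) gives $\|W_2\|\le4n\tau$. The first $n+j$ rows of $M_kM_k^{-1}=I$ read

$$M_jW_1+UW_2=[I,\ 0],$$

where $\|U\|\le n$. Therefore $\|W_1\|\le(1+4n^2\tau)\|M_j^{-1}\|$. Also $\|M_j^{-1}\|\ge1/(2n)$, so $\|W_2\|\le8n^2\tau\|M_j^{-1}\|$. It follows that

$$\|M_k^{-1}\|\le K\|M_j^{-1}\|,\qquad0\le j\le k.\tag{4.8}$$

Multiply (4.8) over $j=0,\dots,k$ and apply (4.7). The determinants telescope, and (4.6) gives

$$\|M_k^{-1}\|^{k+1}\le K^{3(k+1)}\,d_{k+1}/d_0\le K^{6n}.$$

This proves the first bound.

For the second bound, we may assume that $A$ has no zero entries. Given $i$ and $j$, let $i'=\pi^{-1}(j)$. The scale factors cancel in the quotient

$$\frac{|h_{ij}|\,|h_{i',\pi(i)}|}{|h_{i,\pi(i)}|\,|h_{i'j}|}=\frac{|a_{ij}|}{|a_{i,\pi(i)}|}\cdot\frac{|a_{i',\pi(i)}|}{|a_{i'j}|}\ge\frac4{\kappa_A^2}.$$

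By (3.1), every entry of $H$, and hence of $M$, is at least $1/(2\kappa_A^2)$ in modulus. Then (4.2) gives $\|M_k^{-1}\|\le4n\tau\kappa_A^2\le K\kappa_A^2$. ∎

The sequence $\ell_k$ is nonincreasing, and $\ell_k\ge\lambda$. Since $\ell_{n-1}\le6\lambda$, Lemma 2.2 yields $x^{(n-1)}$ with absolute error $1/(4K)$ at the cost of one inversion with $O(\lambda)$ bits. By (4.4), this is an estimate, which justifies step 2 of Algorithm 3.1.

### 4.3. Removing half of the border

Suppose that $B_k=RM_kC$ is known, with $1\le k\le n-1$. Let $j=\lfloor k/2\rfloor$, $h=k-j$, and $\ell=\ell_j$. Partition $M_k$ and the last $h$ columns $Y$ of its inverse as

$$M_k=\begin{bmatrix}M_j&U\\V&W\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}.$$

Then $M_jY_1+UY_2=0$ and $VY_1+WY_2=I$. The first column of $U$ is $v_j$, so

$$Y_2^{-1}=W-VM_j^{-1}U,\qquad x^{(j)}=-Y_1Y_2^{-1}e_1.\tag{4.9}$$

By Lemma 4.3, the matrices $Y_1$, $Y_2$, and $Y_2^{-1}$ all have norm $2^{O(\ell)}$. An approximation of $Y$ with absolute error $2^{-a\ell}$, for a sufficiently large absolute constant $a$, therefore determines $x^{(j)}$ with absolute error $1/(8K)$. Evaluating (4.9) by Lemma 2.2 with $O(\ell)$ bits adds at most the same error. By (4.4), the result is an estimate of $x^{(j)}$.

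To approximate $Y$, we use $M_k^{-1}=CB_k^{-1}R$. The diagonal entries of $C$ lie in $[1/(8K),\,2^{\ell+1}]$. Every row of $M_k$ has an entry of modulus at least $1/4$, so $\|R\|\le32K$. Thus it is enough to know the last $h$ columns of $B_k^{-1}$ to $O(\ell)$ bits. By (4.5), Lemma 2.3 provides them.

The step costs one inversion of order at most $2n$ with $O(\lambda)$ bits, $\widetilde O(\ell)$ slice products of shape at most $2n\times2n\times h$, and one inversion of order $h$ with $O(\ell)$ bits. Lemma 4.3 gives

$$\ell h=O(\lambda n).\tag{4.10}$$

Hence the volume is $\widetilde O(pn^3)$ for every $k$: the number of columns falls as fast as the precision grows. The scalar work is $\widetilde O(n^2(w+\ell))$.

### 4.4. Accuracy and cost of refinement

**Lemma 4.4.** *If (3.3) holds, then for every $f$, Algorithm 3.2 returns $x$ with*

$$|f-Bx|\le\Lambda^{-1}(|B||x|+|f|).$$

*If the input significands have $O(\log m\log\Lambda)$ bits, it takes $O(m^2\log^2m)$ floating-point operations in precision $O(\log m\log\Lambda)$.*

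*Proof.* We treat in turn the residuals, the backward error, the number of rounds, and the arithmetic.

*Residuals.* In step 5 we have $q\le Q$. Otherwise $n_2\ge1$ and $n_{Q+1}>2^{Q-1}\ge2m$, which is impossible. Hence $\theta_{q+1}\ge\Lambda^2\eta\rho$. Each round divides $\rho$ by at least $\Lambda$.

We claim that $|r_i|\le\rho$ for every open row throughout the algorithm. This is true initially. Step 1 preserves it because $|r_i|\le\hat s_i$. After step 1, every open row also satisfies $s_i\le\Lambda^3\rho$.

A frozen entry belongs to $S_{q+1}$ and never changes, so it continues to satisfy $|x_j|\ge\Lambda^4\rho/\eta$. For an open row, it follows that

$$\sum_{j\text{ frozen}}|b_{ij}|\le\eta/\Lambda.\tag{4.11}$$

Let $x'$ be the new iterate. Its residual is

$$f-Bx'=(r-\hat r)+(I-BX)\hat r+B(x+X\hat r-z)+B(z-x').$$

We have $\|\hat r\|\le2\rho$ and $\|X\hat r\|\le2\Lambda\rho$. In an open row, the four terms are at most $\eta\rho$, $2\eta\rho$, $3\eta\rho$, and $\theta_{q+1}$ in modulus, the third by (4.11). Their sum is at most $2\theta_{q+1}$, which proves the claim.

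*Backward error.* A round changes each entry of $x$ by at most $2\Lambda\rho+\eta\rho+\theta_{q+1}\le3\Lambda\rho$. Summing over later rounds gives the following bound.

> (D) From any moment on, each entry of $x$ changes by at most $4\Lambda\rho$ in total, where $\rho$ has its value at that moment.

When a row is closed, it satisfies $|r_i|\le\rho$ and $s_i\ge\Lambda^3\rho/2$. By (D), at termination it satisfies

$$|r_i|\le5\Lambda\rho,\qquad s_i\ge(\Lambda^3/2-4\Lambda)\rho\ge5\Lambda^2\rho,$$

with that same value of $\rho$. Rows still open at termination have $r_i=s_i=0$. This proves the error bound.

*Number of rounds.* Call a column *large* if $|x_j|\ge8\Lambda\rho$. By (D), such an entry never falls below half of its current modulus. Since $\log_\Lambda(1/\eta)=O(\log m)$, there is $J=O(\log m)$ for which the following two statements hold, unless the algorithm stops first.

(i) *A marked column is frozen, and a marked row is closed, within $J$ rounds.* Let $\rho_0$ be the value of $\rho$ at the end of the round in which the mark is made. Each $j\in S_q$ then has $|x_j|>\theta_q=\Lambda^2\rho_0/2$, so it is large. From then on $|x_j|\ge\rho_0$, and every adjacent row has $s_i\ge\eta\rho_0/\Lambda^3$. The thresholds in steps 1 and 2 fall below these values within $J$ rounds.

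(ii) *A busy row that is not adjacent to the support of $x$ is closed within $J$ rounds.* Such a row has $s_i\ge\eta\rho_0/2$, where $\rho_0$ is now the current value of $\rho$. The columns that are not large contribute at most $m(\eta/\Lambda^3)8\Lambda\rho_0\le\eta\rho_0/8$ to $s_i$. The rest comes from $|f_i|$ and from large columns. Thus $s_i\ge\eta\rho_0/8$ from then on, and the row is closed within $J$ rounds.

The support of $x$ and the rows adjacent to it form the set $V_{q+1}$ of the previous round. By the choice of $q$, that round left at most $n_q$ members of $V_{q+1}$ unmarked, and $n_q$ is the number of members it newly marked. These numbers sum to at most $2m$ over the whole run.

Together with (i) and (ii), this shows that the number of busy rows and the number of nonzero free columns, each summed over all rounds, are $O(mJ)$. Every completed round has a busy row, because after step 1 some open row has $\hat s_i\ge\rho$. Hence there are $O(mJ)$ rounds.

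*Arithmetic.* For each row, keep running sums of the contributions of $f_i$ and the frozen columns to $r_i$ and $s_i$. This costs $O(m)$ operations per frozen column. Steps 1–4 then cost $O(m)$ per round, plus $O(m)$ for each busy row and each nonzero free column.

In step 5, all rows adjacent to marked columns are already marked. The sets $S_q$ are nested, so we need only scan the unmarked columns of $S_{q+1}$, once each. There are at most $4m$ such scans in the whole run. The remaining work in steps 5 and 6 is $O(mQ)$ per round. The total is $O(m^2\log^2m)$ operations.

Each $\hat r_i$ and $z_j$ is an inner product of length at most $m+1$ whose terms have total modulus at most $\Lambda^5\rho/\eta$. By the standard error bound [16, Chap. 3], a unit roundoff of at most $\eta^2/\Lambda^7$ gives the required accuracy. It also suffices for the $\hat s_i$, which are sums of nonnegative terms. ∎

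The exponents stay short. Suppose that those of $B$ and $f$ are at most $E'$ in absolute value. At the start of a round, the nonzero entries of $x$ exceed $\rho/2$, so any nonzero $s_i$ is at least $2^{-E'}\min\{1,\rho/2\}$. A round therefore lowers $\log_2\rho$ by $O(E'+\log(1/\eta))$. In our applications $E'=O(n(E+\lambda))$ and $\Lambda=64K$. All exponents then have $O(\log(npE))$ bits, and a call to Algorithm 3.2 takes $\widetilde O(wn^2)$ bit operations.

### 4.5. Removing one row and column

Suppose that $B_k=RM_kC$ is known, with $k\ge1$, and let $\Lambda=64K$. By (4.5) and Lemma 2.2, one inversion with $\widetilde O(p)$ bits gives a matrix $X$ satisfying (3.3). Apply Algorithm 3.2 to $B_k$ and $X$, taking the last unit vector as the right-hand side. Multiply the output by $C$ and write the result as $(y,\zeta)$, where $\zeta$ is its last entry.

The vector $(y,\zeta)$ is nonzero, since the zero vector violates the bound of Lemma 4.4 in the last row. That bound is invariant under diagonal scaling, so the other rows give

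$$|M_{k-1}y+\zeta v_{k-1}|\le\Lambda^{-1}\bigl(|M_{k-1}||y|+|\zeta||v_{k-1}|\bigr).$$

Let $x=x^{(k-1)}$, which has no zero entries by (4.4). Put

$$d=y+\zeta x=M_{k-1}^{-1}(M_{k-1}y+\zeta v_{k-1}),\qquad\mu=\max_j\frac{|d_j|}{|x_j|}.$$

Then $|y|\le(\mu+|\zeta|)|x|$, and (4.3) yields

$$|d|\le\frac{\mu+|\zeta|}{\Lambda}\,|M_{k-1}^{-1}|\bigl(|M_{k-1}||x|+|v_{k-1}|\bigr)\le\frac{\mu+|\zeta|}{64}\,|x|.$$

Thus $\mu\le|\zeta|/63$. If $\zeta$ were zero, then $y=d$ would be zero too, so $\zeta\ne0$. The vector $-y/\zeta$ approximates $x^{(k-1)}$ with componentwise relative error at most $1/63$, and it remains an estimate after rounding to $\lambda$ bits.

This step has volume $\widetilde O(pn^3)$ and scalar work $\widetilde O(wn^2)$, however large the range of $x^{(k-1)}$ is.

### 4.6. Proof of the main results and discussion

*Proof of Theorem 1.1.* Suppose that the event of Lemma 4.1 holds. By sections 4.2, 4.3, and 4.5, every vector produced in steps 2–4 of Algorithm 3.1 is an estimate, so $B_0$ satisfies (4.5). In step 5, compute $X$ within $\eta/4$ of $B_0^{-1}$. Check that $\|X\|\le\Lambda$, evaluate $\|I-B_0X\|$ with error at most $\eta/4$ by Lemma 2.1, and accept if the result is at most $\eta/2$. The check succeeds on this event, so the expected number of runs is at most two. Whenever the check succeeds, (3.3) holds.

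A run has $O(\log n)$ halving steps, all with $k\ge g$, and fewer than $g$ steps that remove one row and column. Each of these, and each of steps 2 and 5, has volume $\widetilde O(pn^3)$. In a halving step,

$$\ell_{\lfloor k/2\rfloor}=O\bigl(\lambda+\min\{\lambda n/g,\ \log\kappa_A\}\bigr).$$

Adding the costs in sections 4.3 and 4.5 gives the stated bounds for the preprocessing.

We have $B_0=D_1\widetilde AD_2$ for known diagonal matrices $D_1,D_2$ of powers of two. Given $b$, apply Algorithm 3.2 to $B_0$ and $X$ with $f=D_1b$, and multiply the output by $D_2$ to obtain $x$. Since $\Lambda^{-1}\le u/8$, Lemma 4.4 gives

$$|b-\widetilde Ax|\le\frac u8\bigl(|\widetilde A||x|+|b|\bigr).$$

As $|\widetilde A-A|\le(u/8)|A|$, it follows that

$$|b-Ax|\le\frac u2\bigl(|A||x|+|b|\bigr).$$

Round $x$ to the nearest vector $\hat x$ with $p$-bit significands, so that $|\hat x-x|\le u|\hat x|$. Then

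$$|b-A\hat x|\le\Bigl(u+\frac u2(1+u)\Bigr)\bigl(|A||\hat x|+|b|\bigr),$$

which implies (1.1). ∎

Corollary 1.2 is the case $g=1$.

*Proof of Corollary 1.3.* Let $\omega$ be the exponent of matrix multiplication in characteristic zero, and let $\omega(\gamma)\ge2$ be the exponent for the shape $n\times n\times n^\gamma$. These exponents also bound the bit complexity of a product of slices, up to a factor $n^\delta$ for any $\delta>0$. Indeed, one can apply a fixed rational bilinear algorithm recursively with its denominators cleared, and the integers that arise have $O(\log n)$ bits.

Take $g=\lceil n^\gamma\rceil$ with $0<\gamma\le1/2$. Each inversion of order at most $2n$ with $\widetilde O(p)$ bits costs $\widetilde O(pn^{\omega+\delta})$, and there are $O(g+\log n)$ of them. By (4.10), the inversions of order $h$ in section 4.3 satisfy the same bound.

The rectangular products in a halving step split into $O(h/g)$ products of shape $n\times n\times g$ each. By (4.10), there are $\widetilde O(pn/g)$ of these in all. The scalar work is $\widetilde O(wn^{3-\gamma})$, and the assignment problem takes $O(w^2n^{5/2+\delta})$ bit operations. The total is therefore $O(w^2n^{\nu+\delta})$ for every $\delta>0$, where

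$$\nu=\max\{\omega+\gamma,\ \omega(\gamma)+1-\gamma\}.$$

It is known that $\omega<2.371339$ [2] and that $\omega(\gamma)=2$ for $\gamma\le0.321$ [30]. The choice $\gamma=0.3143$ gives $\nu\le2.6857$. The preprints [20] and [29] prove that $\omega\le9/4$ and that $\omega(\gamma)=2$ for $\gamma\le1/2$. With these bounds, $\gamma=3/8$ gives $\nu\le21/8$. ∎

**Zero entries in a fixed format.** Corollary 1.2 extends to matrices with zero entries if an error below the underflow level is acceptable. Replace each zero of $A$ by

$$\varepsilon=2^{-2E-p-\lceil\log_2n\rceil-2}$$

and apply the corollary to the new matrix. Apart from the assignment problem, this takes $\widetilde O(p)$ integer products and $\widetilde O(n^2(E+p))$ scalar work in expectation. The result satisfies (1.1) for the original matrix, with an extra term of at most $2\varepsilon\|\hat x\|_1$ in each row. If $\hat x$ does not overflow the input format, that is, if $\|\hat x\|<2^{E+1}$, this term is smaller than $2^{-E-p}$.

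## 5. Conclusion

Bad scaling forces the Ozaki scheme to use many slices for a componentwise accurate product. For linear systems, this cost can be avoided. Fixed-point products and scalar floating-point operations yield a componentwise backward error of at most $2u$ for every nonsingular system with finite entries, in subcubic expected time, provided that the exponents of the solution are allowed to grow.

Two limitations remain. We have not reached the cost of a polylogarithmic number of products for all inputs: with zero entries, or with a very wide exponent range, Theorem 1.1 trades products against scalar work. Whether $n^{\omega+o(1)}$ operations always suffice is open. In addition, the constants and logarithmic factors in our bounds are large, and the algorithm has not been implemented. Turning it into a competitive binary64 solver would require further work.

## References

1. A. Abdelfattah, J. Dongarra, M. Fasi, M. Mikaitis, and F. Tisseur, *Analysis of floating-point matrix multiplication computed via integer arithmetic*, arXiv:2506.11277, 2025.
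2. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, in Proc. SODA, 2025.
3. J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.
4. M. Arioli, J. W. Demmel, and I. S. Duff, *Solving sparse linear systems with sparse backward error*, SIAM J. Matrix Anal. Appl., 10 (1989).
5. B. Awerbuch, *Complexity of network synchronization*, J. ACM, 32 (1985).
6. J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Bipartite matching in nearly-linear time on moderately dense graphs*, in Proc. FOCS, 2020.
7. E. Carson and Y. Ma, *Adaptive accuracy-driven splitting in Ozaki matrix multiplication and application to block LU factorization*, arXiv:2611.03158, 2026.
8. D. Cheung and F. Cucker, *Smoothed analysis of componentwise condition numbers for sparse matrices*, arXiv:1302.6004, 2013.
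9. J. Demmel, I. Dumitriu, and O. Holtz, *Fast linear algebra is stable*, Numer. Math., 108 (2007).
10. J. W. Demmel and N. J. Higham, *Stability of block algorithms with fast level-3 BLAS*, ACM Trans. Math. Software, 18 (1992).
11. J. D. Dixon, *Exact solution of linear equations using p-adic expansions*, Numer. Math., 40 (1982).
12. A. Farfan, M. Ghadiri, and J. Yang, *Entrywise approximate solutions for SDDM systems in almost-linear time*, arXiv:2511.16570, 2025.
13. H. N. Gabow and R. E. Tarjan, *Faster scaling algorithms for network problems*, SIAM J. Comput., 18 (1989).
14. J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
15. M. Ghadiri, H.-A. Nguyen, and J. Yang, *Entrywise approximation for matrix inversion and linear systems*, arXiv:2504.19054, 2025.
16. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
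17. W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math., 6 (1964).
18. M. Olschowka and A. Neumaier, *A new pivoting strategy for Gaussian elimination*, Linear Algebra Appl., 240 (1996).
19. H. Ootomo, K. Ozaki, and R. Yokota, *DGEMM on integer matrix multiplication unit*, Int. J. High Perform. Comput. Appl., 38 (2024).
20. OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.
21. K. Ozaki, T. Ogita, S. Oishi, and S. M. Rump, *Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications*, Numer. Algorithms, 59 (2012).
22. K. Ozaki, Y. Uchino, and T. Imamura, *Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique*, arXiv:2504.08009, 2025.
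23. V. Y. Pan and G. Qian, *Randomized preprocessing of homogeneous linear systems of equations*, Linear Algebra Appl., 432 (2010).
24. B. Saha and C. Ye, *Simple, faster (min,+) matrix multiplication and APSP*, arXiv:2610.20297, 2026.
25. A. Schwarz et al., *Guaranteed DGEMM accuracy while using reduced precision tensor cores through extensions of the Ozaki scheme*, arXiv:2511.13778, 2025.
26. R. D. Skeel, *Scaling for numerical stability in Gaussian elimination*, J. ACM, 26 (1979).
27. R. D. Skeel, *Iterative refinement implies numerical stability for Gaussian elimination*, Math. Comp., 35 (1980).
28. A. Storjohann, *The shifted number system for fast linear algebra on integer matrices*, J. Complexity, 21 (2005).
29. P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494, 2026.
30. V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *New bounds for matrix multiplication: from alpha to omega*, in Proc. SODA, 2024.
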